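# The Spectrum of Softmax Attention Sorts Knowledge by Degree: Provable Multi-Stage Training Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Language models become grammatical before they become factually right. Gong, Li, Liu and Teng modelled this as learning a linear feature and then a nonlinear one. They suggested that attention keeps the first in its small eigenvalues and the second in its large ones. We prove a general law of this kind. The model is a softmax attention layer with logit scale $r$, a full query–key matrix and trained values, in the limit of a long context with fixed Gaussian keys. We show that gradient flow conserves a matrix tying the query–key weights to the values. Two consequences hold for all data with bounded inputs: training approaches the globally optimal loss, and singular values far below $r^{-k/(k+1)}$ carry only polynomials of degree less than $k$. Under a rank condition on the labels, and as $r\to0$, the model passes through the best polynomial fit of each degree in turn. Degree $k\ge2$ is learned abruptly at time $\Theta(r^{-2+1/k})$, whereas frozen attention needs time $\Omega(r^{-2k})$. No Gaussianity, independence or symmetry of the inputs is assumed. For disentangled Boolean features we determine the whole spectrum, and show that deleting its top singular values reproduces every earlier plateau of training.

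**Index Terms.** Multi-stage learning, softmax attention, conservation laws, feature learning, spectral characteristics.

## I. Introduction

Transformers [2] acquire different kinds of knowledge at different times. When GPT-2 is fine-tuned on factual questions, its answers become syntactically acceptable long before they become true [1].

Gong et al. [1] attribute this to a feature structure with two types. *Elementary knowledge* is linearly separable, and *specialized knowledge* is not. They study ReLU attention with a block-diagonal weight, one data distribution and an annealed learning rate. From a comparison of two traces and from editing experiments, they propose that elementary knowledge ends up at the bottom of the attention spectrum.

This proposal is surprising. In linear networks with whitened inputs, the modes learned first have the largest singular values [3]. Moreover, a trace comparison does not say what a part of the spectrum computes.

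> **The key question:** Is there a general law linking the nonlinearity of a piece of knowledge, the time at which attention learns it, and its position in the attention spectrum?

We give such a law for a softmax layer whose query–key matrix $U$ and values are trained together at constant rates. One scale $r$ multiplies all logits, so no feature is made artificially small. Nonlinearity is measured by polynomial degree. For generic vector-valued labels the law is as follows.

| Degree | Learning time | Singular values | Time if $U$ is frozen |
|---|---|---|---|
| $1$ | $r^{-1}\log(1/r)$ | $r^{-1/2}$ | $\Omega(r^{-2})$ |
| $2$ | $r^{-3/2}$ | $r^{-2/3}$ | $\Omega(r^{-4})$ |
| $k\ge2$ | $r^{-2+1/k}$ | $r^{-k/(k+1)}$ | $\Omega(r^{-2k})$ |

The starting point is a conservation law, which also gives global convergence (Theorem 1). We then find all the stages and their time scales (Theorem 2). Three results concern the spectrum. Its bottom stores only low-degree knowledge, whatever the data (Theorem 3). Its top identifies the specialized features, even when they are dependent on the elementary ones (Theorem 4). For disentangled Boolean features it records the entire history of training (Theorem 5).

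*Organization of the Paper.* Section II discusses earlier work and Section III defines the model. Section IV states the results and Section V concludes. The appendices contain the limitations and all proofs.

## II. Related Work

*Optimization Analysis of Attention.* Global convergence is known for structured tasks. Examples include in-context linear regression with linear attention [4], preconditioned softmax attention [5], and Gaussian mixtures on an invariant subspace [6]. Petit et al. [7] develop a qualitative mean-field theory that includes wide attention layers. Theorem 1 concerns a single head, allows arbitrary targets, and gives a rate without assuming that the parameters converge.

*Conservation Laws.* Balance between adjacent layers is classical [8], as is the derivation of conserved quantities from symmetries [9]. Min et al. [10] use an initial imbalance to prove convergence of linear networks, and we borrow that idea. The standard laws for softmax attention relate queries to keys, or values to output weights [11], [12]. Ours crosses the softmax and holds for values that are arbitrary functions of the keys.

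*Feature Learning by Degree.* Kernel eigenvalues separate by degree in the flat limit [13]. Outside the kernel regime, the closest work is that of Berthier et al. [14]. They conjecture that a two-layer network with step-size ratio $\epsilon$ learns degree $k$ of a Gaussian single-index target at time $\epsilon^{1/(2k)}$. With $\epsilon=r^2$ and a change of time unit, these are our exponents. Gerbelot and Mourrat [15] prove the constant and linear stages and analyze the onset of the quadratic one. We prove every degree, for multivariate targets and general inputs, but for attention rather than for their network. The staged recovery of directions in multi-index models [16], [17] is a different phenomenon, driven by high dimension.

*Spectral Characteristics.* Editing transformers by singular value truncation was studied empirically in [18] and [1]. In linear attention, directions of small input variance are learned late and need large weights [19]. In Theorem 5 the input is white, and the ordering comes from nonlinearity alone.

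## III. Problem Setup

*Notations.* For functions of the input $x$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the data law, and $\|\cdot\|_\infty$ is the supremum over the ball $|x|\le B$. For matrices, $\|\cdot\|$ is the operator norm. The singular values of $U$ are $\sigma_1\ge\dots\ge\sigma_d$. A *form* is a homogeneous polynomial. We write $f^{[k]}$ for the degree-$k$ part of a power series, and $f^{\le k}$, $f^{>k}$ for the corresponding sums.

Constants in $\lesssim$ and $\asymp$ depend on the data, the initialization and the degree, but not on $r$ or $t$. The symbol $o(1)$ refers to $r\to0$, uniformly over the times considered.

### A. Feature Structure

A query $x\in\mathbb R^d$ with $|x|\le B$ has a square-integrable label $y\in\mathbb R^p$. Expectations may be over a population or over a finite training set. Put $F(x)=\mathbb E[y\mid x]$.

Let $\mathcal P_k$ be the scalar polynomials of degree at most $k$. Let $\Pi_k$ be the coordinatewise $L^2$ projection onto $\mathcal P_k$, and let $Q_k=\Pi_k-\Pi_{k-1}$. The elementary knowledge is $\Pi_1F$. The functions $Q_2F,Q_3F,\dots$ are increasingly specialized.

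### B. One-Layer Transformer Architecture

The query attends to $L$ tokens with fixed independent keys $z_i\sim\mathcal N(0,I_d)$ and trainable values $v_i\in\mathbb R^p$:

$$f(x)=g(rUx),\qquad g(u)=\sum_{i=1}^L v_i\,\frac{e^{z_i\cdot u}}{\sum_j e^{z_j\cdot u}}. \tag{1}$$

As in [1], $U\in\mathbb R^{d\times d}$ is the merged query–key matrix. Here it is unconstrained. All queries share the context, as with persistent memory [20], so knowledge is stored in the weights.

### C. Training Procedure

*Loss Function.* Let $\mathcal L(f)=\mathbb E\,\ell(f(x),y)$ with $\mathcal L(0)<\infty$. We assume that $\ell\ge0$ is convex in its first argument, with a gradient that is Lipschitz uniformly in $y$. This includes cross-entropy. The residual is $e(x)=-\mathbb E[\nabla\ell(f(x),y)\mid x]$. For the square loss $\ell=\frac12|f-y|^2$ it equals $F-f$.

*Optimization Algorithm.* We start from $v_i=0$ and any invertible $U_0$. We run gradient flow with the mean-field rate for the values: $\dot U=-\nabla_U\mathcal L$ and $\dot v_i=-L\nabla_{v_i}\mathcal L$. Equivalently,

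$$\dot g(u)=\mathbb E\big[e(x)\,\kappa(rUx,u)\big],\qquad \dot U=r\,\mathbb E\big[Dg(rUx)^\top e(x)\,x^\top\big], \tag{2}$$

where

$$\kappa(u,u')=\frac{M_L(u+u')}{M_L(u)M_L(u')},\qquad M_L(u)=\frac1L\sum_i e^{z_i\cdot u}.$$

*Long-Context Limit.* As $L\to\infty$, the kernel tends to $\exp(u\cdot u')$. This is the reproducing kernel of the Fock space [21]

$$\mathcal F=\Big\{g=\sum_\alpha g_\alpha u^\alpha:\ \|g\|_{\mathcal F}^2=\sum_\alpha\alpha!\,|g_\alpha|^2<\infty\Big\}.$$

**Proposition 1.** *With $\kappa(u,u')=\exp(u\cdot u')$, system (2) is the gradient flow of $\mathcal L$ on $\mathcal F\times\mathbb R^{d\times d}$ and has a unique global solution. For fixed $r$, the finite-$L$ solutions converge to it almost surely, uniformly on bounded sets of $t$ and $u$.*

All theorems concern this limit. We write $\mathcal L_t=\mathcal L(f_t)$.

## IV. Multi-Stage Optimization of Transformers

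Define the spectral scales and time scales

$$R_k=r^{-k/(k+1)},\qquad T_0=1,\quad T_1=\frac{\log(1/r)}r,\quad T_k=\frac{R_{k-1}}r=r^{-2+1/k}\quad(k\ge2).$$

Call the input *$k$-regular* if no nonzero element of $\mathcal P_k$ vanishes almost surely. Theorems 2 and 4 each use one of the following conditions.

**Assumption 1.**

- $(A_k)$: $\operatorname{Cov}(y,q(x))\ne0$ for every nonconstant $q\in\mathcal P_k$.
- $(A_k^-)$: the input is $k$-regular, and every $q\in\mathcal P_{k-1}$ equals $\Pi_k(a\cdot F)$ plus a constant, for some $a\in\mathbb R^p$.

Three comments explain their scope.

(a) By duality, $(A_k)$ is $(A_k^-)$ with $q$ ranging over all of $\mathcal P_k$. Hence $(A_k)\Rightarrow(A_k^-)\Rightarrow(A_{k-1})$.

(b) If the input is $k$-regular and $p\ge\dim\mathcal P_k-1$, then $(A_k)$ holds for an open dense set of targets $F\in L^2$.

(c) Condition $(A_k)$ holds for any list of at least $\dim\mathcal P_k$ facts with queries in general position and distinct one-hot answers.

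### A. Conservation and Global Convergence

Let $N(g)$ be the $d\times d$ matrix with entries $\langle\partial_ig,\partial_jg\rangle_{\mathcal F}$.

**Theorem 1.** *For every data law and loss as in Section III, and every $r>0$:*

**(a.1)** *At all times, $U_tU_t^\top=U_0U_0^\top+N(g_t)$.*

**(a.2)** *For every polynomial map $h$, $\mathcal L_t\le\mathcal L(h)+C\sqrt{\mathcal L_0/t}$, where $C$ depends only on $h$, $r$ and $U_0$. Hence $\mathcal L_t$ tends to the infimum of the loss over all predictors.*

*Messages Behind Theorem 1.* The matrix $U$ can grow and rotate by large amounts, but it can never collapse. Its growth in a direction of key space measures exactly how much $g$ varies in that direction.

*Proof Sketch.* In $\mathcal F$, differentiation is adjoint to multiplication. This makes the time derivatives of the two sides of (a.1) equal. Since $U_t^{-1}$ stays bounded, every polynomial stays representable with bounded norm, and convexity gives (a.2).

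### B. Elementary and Specialized Stages

**Theorem 2.** *Take the square loss and a $K$-regular input. There is $c>0$ such that the following holds for small $r$ and $1\le k\le K$.*

**(b.1)** *For any labels and $t\le cT_{k+1}$, we have $\|U_t\|\lesssim R_k$ and $\|f_t^{>k}\|_\infty\lesssim r^{1/(k+1)}$.*

*Assume also $(A_K)$. For every small $\varepsilon>0$ there is $C_\varepsilon$ such that, for small $r$:*

**(b.2)** *$\|f_t-\Pi_kF\|\le\varepsilon$ for $C_\varepsilon T_k\le t\le cT_{k+1}$. This also holds for $k=0$.*

**(b.3)** *On that interval, every singular value of $U_t$ is $\asymp R_k$.*

**(b.4)** *$\|\Pi_k(F-f_t)\|\le\varepsilon$ for $C_\varepsilon T_k\le t\le cT_{K+1}$.*

**(b.5)** *For $k\ge2$, the loss falls from $\mathcal L(\Pi_{k-1}F)-\varepsilon$ to $\mathcal L(\Pi_kF)+\varepsilon$ in time $o(T_k)$.*

*Messages Behind Theorem 2.* The linear and nonlinear stages are the first two steps of a hierarchy. By (b.2), all of stage $k$ takes place between $cT_k$ and $C_\varepsilon T_k$, so each time scale is sharp. Statement (b.4) says that earlier knowledge is kept even during later transitions.

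Training $U$ changes the exponents. If $U$ is frozen, (2) gives $\|f_t^{\ge k}\|_\infty\lesssim r^{2k}t$. When $U$ is trained, all $K$ stages end before time $r^{-2}$.

*Proof Sketch.* Degree $k$ enters the output with size $\|g^{[k]}\|_{\mathcal F}(r\sigma)^k$, and (a.1) gives $\|g^{[k]}\|_{\mathcal F}\lesssim\sigma$. Learning it therefore needs $\sigma\gtrsim R_k$. The previous stage leaves $\sigma\asymp R_{k-1}$, so $g^{[k]}$ starts to grow at speed $(rR_{k-1})^k=r$. After time $R_{k-1}/r$ it begins to enlarge $U$, and the growth feeds itself. We control this process by reducing each stage to a polynomial loss that does not depend on $r$.

### C. Spectral Characteristics of Attention Weights

*Deleting* a singular value means setting it to zero while leaving the values $v_i$ unchanged. Let $f_{t,\tau}$ be the model obtained by deleting all singular values of $U_t$ larger than $\tau$.

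**Theorem 3.** *In the setting of Theorem 1, let $t\ge0$, $k\ge1$ and $r\tau B\le1$. There is a polynomial map $q$ of degree less than $k$ with*

$$\|f_{t,\tau}-q\|_\infty\le2\sqrt d\,B^k\,(\tau/R_k)^{k+1}.$$

*Messages Behind Theorem 3.* Singular values far below $r^{-2/3}$ compute only an affine function. Those far below $r^{-3/4}$ compute only a quadratic one, and so on. This holds for all labels, at all times, and also for cross-entropy. By (b.2) and (b.3), every threshold $R_k$ is sharp.

The next theorem lets the specialized knowledge depend on only some of the features. Let $h$ be the degree-$k$ homogeneous part of $\Pi_kF$. The *specialized subspace* is $S=\{\xi:\partial_\xi h=0\}^\perp$.

**Theorem 4.** *Take the square loss and assume $(A_k^-)$. There is $\vartheta>0$ such that, whenever $r^\vartheta T_{k+1}\le t=o(T_{k+1})$ and $r\to0$:*

**(c.1)** *$\|f_t-\Pi_kF\|_\infty\to0$.*

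**(c.2)** *Exactly $\dim S$ singular values of $U_t$ are $\asymp R_k$, and the others are $o(R_k)$. The span of the large right singular vectors converges to $S$.*

**(c.3)** *After the large singular values are deleted, the model converges to $x\mapsto(\Pi_kF)(P_{S^\perp}x)$, where $P_{S^\perp}$ is the orthogonal projection.*

*Messages Behind Theorem 4.* Let $x=(x_1,x_2)$ have any joint density with bounded support, and let $y=(Ax,|x_2|^2)$ with $A$ injective. After the elementary stage, all singular values have order $r^{-1/2}$. After the specialized stage, those along $x_2$ have risen to order $r^{-2/3}$ and separated from the rest. Thus training itself separates the two types of features.

Finally, let $x$ be uniform on $\{\pm1\}^d$. Partition the coordinates into sets $A_1,\dots,A_m$ of sizes $k_1<\dots<k_m$, and use the scalar label

$$y=\sum_{j=1}^m a_j\chi_j(x),\qquad \chi_j(x)=\prod_{i\in A_j}x_i,\qquad a_j>0.$$

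Put $\tau_{m+1}=\infty$ and

$$\tau_j=\frac{\log(1/r)}{2a_jr}\quad(k_j=1),\qquad \tau_j=\frac1{a_jr^{k_j}}\int_0^\infty\frac{db}{(1+b^2)^{k_j/2}}\quad(k_j\ge2).$$

**Theorem 5.** *Take the square loss and $U_0=I$. Then $U_t$ acts as a scalar $s_j(t)\ge1$ on each block $A_j$. Fix $\eta\in(0,1)$ and $1\le j\le m$, and let $r\to0$.*

**(d.1)** *Uniformly for $(1+\eta)\tau_j\le t\le(1-\eta)\tau_{j+1}$, we have $f_t\to\sum_{l\le j}a_l\chi_l$ on the cube.*

**(d.2)** *On that interval, $s_l=(1+o(1))\,a_l^{1/(k_l+1)}R_{k_l}$ for $l\le j$, and $s_l=O(1)$ for $l>j$.*

**(d.3)** *Uniformly for $t\ge(1+\eta)\tau_m$, keeping only the smallest $k_1+\dots+k_j$ singular values gives a model that tends to $\sum_{l\le j}a_l\chi_l$.*

*Messages Behind Theorem 5.* Each newly learned feature moves to the top of the spectrum, so deleting from the top rewinds training. For $y=x_1+x_2x_3$, the two block traces first have orders $r^{-1/2}$ and $1$, and later $r^{-1/2}$ and $r^{-2/3}$. This is the crossover proposed in [1].

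The times differ from those of Theorem 2 because a pure parity gets no help from a lower-degree stage. The spectral scales are the same. The flow is rotation-equivariant, so the result also holds when the cube is rotated.

*Proof Sketch.* Theorem 3 follows by reading (a.1) in the singular basis. For Theorem 4 we rescale (a.1), pass to the limit, and identify the kernel of the limiting matrix. In Theorem 5 the blocks interact only through terms whose integral over all time is $o(1)$.

## V. Conclusion

In long-context softmax attention, one conserved matrix controls both the order of learning and the layout of the spectrum. Knowledge of higher degree needs larger singular values, and for generic labels it arrives later. The two-stage picture of [1] is the beginning of this hierarchy. It remains open whether a similar law holds across several layers.

---

# Appendices

## Appendix A. Table of Notations

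| Notation | Description |
|---|---|
| $f=g(rU\cdot)$, $e$ | Model and residual |
| $\Pi_k$, $Q_k$ | Projection onto degree at most $k$, and its increment |
| $R_k$, $T_k$ | Spectral scale and time scale of degree $k$ |
| $H$ | Weighted norm of $g^{>k}$ (Lemma 1) |
| $V$ | Speed of $(g^{\le k},U)$ |
| $b$, $W$, $\Psi$, $\Lambda$ | Rescaled parameters and losses of stage $k$ (Lemma 3) |

## Appendix B. Summary of Technical Contributions

The question comes from [1], but no result of that paper is used. The identity between Gaussian exponential features and the kernel $\exp(u\cdot u')$ is classical [21], [22]. The time exponents were predicted for another model in [14]. The new ingredients are:

(a) the conservation law (a.1) and its spectral consequences;

(b) a proof that the singular values built by one stage survive the next (Lemma 2);

(c) a reduction of each stage to a fixed polynomial, whose gradient inequalities give sharp times without approximating the trajectory (Lemmas 3 and 4).

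## Appendix C. Discussions

The model has one layer and fixed keys, and it is trained by gradient flow. We let $L\to\infty$ before $r\to0$, and we do not bound the context length needed. In the stages of Theorems 2, 4 and 5, the matrix $U$ grows by a diverging factor, but $rUx$ remains small. The dimension is fixed.

Condition $(A_K)$ requires enough output coordinates. Theorem 5 shows that the times $T_k$ can fail without such a condition. For general data, Theorem 4 separates the top level of the spectrum but does not give the orders of the lower levels.

## Appendix D. Proofs for Theorems

### A. Useful Facts

The norm of $\mathcal F$ is rotation invariant, since its kernel is. Parts of different degrees are orthogonal, and $\partial_i$ is adjoint to multiplication by $u_i$. For a form $\phi$ of degree $j$ and a matrix $A$,

$$|\phi(u)|\le\frac{|u|^j}{\sqrt{j!}}\|\phi\|_{\mathcal F},\qquad \operatorname{Tr}N(\phi)=j\|\phi\|_{\mathcal F}^2,\qquad \|\phi\circ A\|_{\mathcal F}\le\|A\|^j\|\phi\|_{\mathcal F}. \tag{3}$$

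The first bound is Cauchy–Schwarz, and the last follows from the singular value decomposition. Also $N(g)=\sum_jN(g^{[j]})$, with positive semidefinite terms. The reproducing property turns (2) into

$$\langle\dot g,\phi\rangle_{\mathcal F}=\langle e,\phi(rU\cdot)\rangle\qquad(\phi\in\mathcal F). \tag{4}$$

We use the Łojasiewicz inequality [23]: *if $\Psi$ is real analytic near a point $z_0$, there are $C$ and $\theta\in(0,1)$ with $|\Psi-\Psi(z_0)|\le C|\nabla\Psi|^{1+\theta}$ near $z_0$.*

We also use the identities $(rR_k)^k=1/R_k$ and $(rR_k)^{k+1}=r$.

### B. Proofs of Proposition 1, Theorem 1 and Theorem 3

*Proof of Proposition 1.* By (4), system (2) is the stated gradient flow. Its vector field is Lipschitz on bounded sets. The energy identity

$$-\dot{\mathcal L}=\|\dot g\|_{\mathcal F}^2+\|\dot U\|_F^2$$

bounds the displacement by $\sqrt{t\mathcal L_0}$, so the solution is global.

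By the uniform law of large numbers, almost surely $M_L(u)\to\exp(|u|^2/2)$ locally uniformly, with all derivatives. Fix a time horizon and a closed ball $\mathbb B$ of radius larger than $rB\sup_t\|U_t\|$. View (2) as an equation for $(g,U)$ in $C^2(\mathbb B)\times\mathbb R^{d\times d}$. Near the limiting trajectory, the vector fields are uniformly Lipschitz and converge uniformly. Grönwall's inequality completes the proof. ∎

*Proof of Theorem 1.* The function $g_t$ is an integral of kernel sections at bounded points, so the series below may be differentiated termwise. With $u=rUx$, equations (4) and (2) give

$$\langle\partial_i\dot g,\partial_jg\rangle_{\mathcal F}=\langle\dot g,u_i\partial_jg\rangle_{\mathcal F}=\mathbb E\big[u_i\;e\cdot\partial_jg(u)\big]=(U\dot U^\top)_{ij}.$$

Adding the transpose and integrating proves (a.1).

In particular, $\|U_t^{-1}\|\le\|U_0^{-1}\|$. By (3), the polynomial $\phi_t=h\circ(rU_t)^{-1}$ satisfies $\|\phi_t\|_{\mathcal F}\le C$ for all $t$. Convexity and (4) give

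$$\mathcal L_t-\mathcal L(h)\le\langle e,h-f\rangle=\langle\dot g,\phi_t\rangle_{\mathcal F}-\tfrac12\tfrac d{dt}\|g\|_{\mathcal F}^2 .$$

Integrate, using $g_0=0$, the monotonicity of the loss and $\int\|\dot g\|_{\mathcal F}^2\le\mathcal L_0$. This gives $t(\mathcal L_t-\mathcal L(h))\le C\sqrt{t\mathcal L_0}$.

Polynomials are dense in $L^2$, on which $\mathcal L$ is continuous. A measurable predictor of finite loss can be approximated in loss by setting it to zero where it is large. This proves (a.2). ∎

At a given instant, *singular coordinates* are orthonormal coordinates for $x$ and $u$ in which $U=\operatorname{diag}(\sigma)$. In them, (a.1) gives

$$\sum_\alpha\alpha_i\,\alpha!\,|g_\alpha|^2=\|\partial_ig\|_{\mathcal F}^2\le\sigma_i^2 .$$

Writing $f_\alpha$ for the coefficients of $f$, we obtain

$$f_\alpha=r^{|\alpha|}\sigma^\alpha g_\alpha,\qquad |g_\alpha|\le\min_{i:\alpha_i>0}\sigma_i\quad(\alpha\ne0). \tag{5}$$

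*Proof of Theorem 3.* Use singular coordinates. Let $\hat g$ be the part of $g$ involving only variables $u_i$ with $\sigma_i\le\tau$. The edited model equals $\hat g(u)$ at a point $u$ that is linear in $x$ and has $|u|\le r\tau B\le1$. Moreover,

$$\sum_{j\ge1}\|\hat g^{[j]}\|_{\mathcal F}^2\le\sum_{i:\sigma_i\le\tau}\|\partial_ig\|_{\mathcal F}^2\le d\tau^2 .$$

By (3) and Cauchy–Schwarz, $|\hat g^{\ge k}(u)|\le2\sqrt d\,\tau(r\tau B)^k$. This is the stated bound. ∎

### C. Lemmas for the Stages

From now on the loss is the square loss, so $\|e\|$ is nonincreasing and at most $\|F\|$. For a $k$-regular input, the $L^2$ norm on $\mathcal P_k$ is equivalent to the coefficient norm, uniformly over orthonormal bases. We use this throughout.

**Lemma 1 (A priori bounds).** *Let the input be $k$-regular with $k\ge1$, and put $H^2=\sum_{j>k}j\|g^{[j]}\|_{\mathcal F}^2$. There is $c>0$ such that, for small $r$ and $t\le cT_{k+1}$,*

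$$\|U\|\lesssim R_k,\qquad \|g^{[j]}\|_{\mathcal F}\lesssim R_j\ \ (j\le k),\qquad H\lesssim rt\lesssim R_k,$$

$$\|f^{>k}\|_\infty\lesssim rH=o(1),\qquad \|Dg^{>k}(rU\cdot)\|_\infty\lesssim H/R_k .$$

*For $t\le cT_1$ we have $\|f^{>0}\|_\infty\lesssim\sqrt r$ and $\|f-\mathbb EF\|\le|\mathbb EF|\exp(-t)+O(\sqrt r)$.*

*Proof.* Fix a large $M$ and run the flow while $\|U\|\le MR_k$ and $H\le R_k$. By (3), the bounds on $f^{>k}$ and $Dg^{>k}$ hold with constants depending on $M$. For small $r$ this gives $\|f^{\le k}\|\le2\|F\|+1$.

So the coefficients of $f^{\le k}$ are bounded independently of $M$. For $|\alpha|=j\le k$, (5) gives $r^j|g_\alpha|^{j+1}\le|f_\alpha|$. Hence $\|g^{[j]}\|_{\mathcal F}\le CR_j$. The trace of (a.1) is

$$\|U\|_F^2=\|U_0\|_F^2+\sum_{j\le k}j\|g^{[j]}\|_{\mathcal F}^2+H^2\le C'R_k^2,$$

with $C'$ independent of $M$. Choose $M^2>C'$.

By (3) and (4), $\|\dot g^{[j]}\|_{\mathcal F}\le\|F\|(rB\|U\|)^j/\sqrt{j!}$. Therefore $H\lesssim(rR_k)^{k+1}t=rt$. For small $c$, neither stopping condition is reached by time $cR_k/r=cT_{k+1}$.

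Now define $H$ with $k=0$. While $rB\|U\|\le1$, the same estimates give $H(t)\le Cr\int_0^t(1+H)$. Thus $H\le r^{-1/4}$ for $t\le cT_1$, and $\|f^{>0}\|_\infty\lesssim rH(1+H)\lesssim\sqrt r$. The constant term satisfies $\frac d{dt}g(0)=\mathbb EF-g(0)+O(\sqrt r)$, which gives the last claim. ∎

For Lemmas 2–4, fix $k\ge1$ and a small $\varepsilon>0$, and assume $(A_k^-)$. Suppose that $\|\Pi_{k-1}e\|\le\varepsilon$ at some time $t_{k-1}\le cT_k$. Put

$$V^2=\|\dot g^{\le k}\|_{\mathcal F}^2+\|\dot U\|_F^2,\qquad\text{so that}\qquad\int_0^\infty V^2\,dt\lesssim1 .$$

In singular coordinates, $\alpha!\,\dot g_\alpha=r^{|\alpha|}\sigma^\alpha\,\mathbb E[e\,x^\alpha]$. Together with Lemma 1, this gives, for $t\le cT_{k+1}$,

$$\|\Pi_je\|\lesssim\frac V{(r\sigma_d)^j}\quad(j\le k),\qquad \|\partial_tf^{[k]}\|\lesssim\frac V{R_k}. \tag{6}$$

**Lemma 2 (Preservation).** *On $[t_{k-1},cT_{k+1}]$ we have $\|\Pi_{k-1}e\|\le2\varepsilon$ and $\sigma_d\gtrsim R_{k-1}$. Consequently,*

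$$\|\Pi_{k-1}e\|\lesssim R_{k-1}V,\qquad \|\Pi_ke\|\lesssim V/r. \tag{7}$$

*Proof.* Let $P$ be the orthogonal projection of $\mathbb R^p$ onto $\{a:Q_k(a\cdot F)=0\}$. Run the flow from $t_{k-1}$ while $\|\Pi_{k-1}e\|\le2\varepsilon$ and, if $k\ge2$, while $\|Pf^{[k]}\|\le\varepsilon$.

Note that $\|Pf^{[k]}\|\lesssim\|Pg^{[k]}\|_{\mathcal F}/R_k$. For $k\ge2$, Lemma 1 at level $k-1$ gives $\|g^{[k]}\|_{\mathcal F}\lesssim R_{k-1}$ at time $t_{k-1}$. So both conditions hold strictly at the start.

*Step 1: the smallest singular value.* For $k=1$ use (a.1). For $k\ge2$, let $\xi$ be a bottom right singular vector. By $(A_k^-)$ there is $a$ with $|a|\lesssim1$ and $\Pi_k(a\cdot F)=(\xi\cdot x)^{k-1}+\text{const}$. Then $Pa=a$, and

$$a\cdot f^{<k}=\Pi_{k-1}\big(a\cdot(F-e-f^{[k]}-f^{>k})\big)=(\xi\cdot x)^{k-1}+\text{const}+O(\varepsilon).$$

For small $\varepsilon$ this gives $|f^{[k-1]}(\xi)|\gtrsim1$. By (5), $r^{k-1}\sigma_d^k\gtrsim1$. Hence $\sigma_d\gtrsim R_{k-1}$, and (7) follows from (6).

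*Step 2: the second condition persists.* Put $\phi=Pf^{[k]}$. Since $Q_kPF=0$, (4) gives

$$\tfrac12\tfrac d{dt}\|Pg^{[k]}\|_{\mathcal F}^2=\langle\Pi_{k-1}e,\phi\rangle-\|Q_k\phi\|^2-\langle f^{>k},Q_k\phi\rangle .$$

The map $Q_k$ is injective on forms of degree $k$, so $\|\phi\|\lesssim\|Q_k\phi\|$. By Young's inequality, the right side is at most

$$C\big(\|\Pi_{k-1}e\|^2+\|f^{>k}\|^2\big)\lesssim R_{k-1}^2V^2+r^2R_k^2 .$$

Its integral is $O(R_{k-1}^2+rR_k^3)=o(R_k^2)$. Hence $\|Pf^{[k]}\|=o(1)$.

*Step 3: the first condition persists.* Suppose $\|\Pi_{k-1}e\|$ rises from $\varepsilon$ to $2\varepsilon$ over an interval on which it is at least $\varepsilon$. By (7), $V\gtrsim\varepsilon/R_{k-1}$ there, so $\int V\lesssim R_{k-1}/\varepsilon$. By (6), $f^{[k]}$ changes by $o(1)$. Since $f^{>k}=o(1)$, the function $(I-\Pi_{k-1})e$ also changes by $o(1)$. Then $\|e\|^2$ increases by $3\varepsilon^2-o(1)$, which is impossible. ∎

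Set $b=g^{[k]}/R_k$ and $W=U/R_k$, so that $f^{[k]}=b\circ W$. By Lemma 1 and (a.1), the pair $(b,W)$ stays in a fixed bounded set and satisfies $N(b)\preceq WW^\top$. Define

$$\Psi(b,W)=\tfrac12\|Q_k(F-b\circ W)\|^2,\qquad \Lambda=\Psi+\tfrac12\|\Pi_{k-1}e\|^2,\qquad \delta=R_kV .$$

The polynomial $\Psi$ does not depend on $r$, and $\Lambda=\frac12\|\Pi_ke\|^2+o(1)$. Put $\bar t=T_{k+1}/\log(1/r)$.

**Lemma 3 (Reduction).** *At times in $[t_{k-1},\bar t]$ with $\Lambda\ge\varepsilon^2/4$, and with constants depending on $\varepsilon$,*

$$\delta\gtrsim rR_k,\qquad |\Lambda-\Psi|\lesssim\min(1,\delta^2),\qquad \dot\Lambda\le-\frac{\delta^2}{2R_k^2},\qquad |\nabla\Psi|\lesssim\delta .$$

*Proof.* The first two bounds follow from (7). In particular, $V\gtrsim r$.

Let $\bar e=Q_k(F-f^{[k]})=Q_ke+Q_kf^{>k}$. Differentiation gives

$$\dot\Lambda=-\langle e,\partial_tf^{\le k}\rangle-\langle\Pi_{k-1}e,\partial_tf^{>k}\rangle-\langle Q_kf^{>k},\partial_tf^{[k]}\rangle .$$

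Put $\zeta=H/R_k$, which is $o(1)$ because $t\le\bar t$. By (2) and Lemma 1,

$$\langle e,\partial_tf^{\le k}\rangle=V^2-\langle e,\,rDg^{>k}(rUx)\dot Ux\rangle=V^2+O(\zeta rV).$$

Also $\|\partial_tf^{>k}\|\lesssim r^2+\zeta rV$. So the second term is $O(R_{k-1}r^2V+\zeta rV)$ by (7), and the third is $O(\zeta rV)$ by (6). Every error is $o(rV)=o(V^2)$. This proves the third bound.

For any polynomial map $q$ of degree at most $k$,

$$|\langle\bar e-e,q\rangle|\le\big(\|\Pi_{k-1}e\|+\|f^{>k}\|\big)\|q\|\lesssim\delta\|q\| .$$

We may therefore replace $\bar e$ by $e$ in the derivatives of $\Psi$.

For a unit variation $\beta$ of $b$, (4) gives $\langle e,\beta\circ W\rangle=R_k\langle\dot g,\beta\rangle_{\mathcal F}=O(\delta)$.

For a unit variation $\Delta$ of $W$, we must bound $R_k$ times the term $j=k$ in

$$\langle\dot U,\Delta\rangle_F=\sum_j\langle e,\,rDg^{[j]}(rUx)\Delta x\rangle .$$

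The left side is $O(V)$. The terms with $j>k$ sum to $O(r)=O(V)$. A term with $j<k$ equals $\langle\dot g,\phi_j\rangle_{\mathcal F}$, where $\phi_j(u)=Dg^{[j]}(u)\Delta U^{-1}u$. This is a form of degree $j$ with norm $O(R_j/\sigma_d)=O(1)$, so that term is also $O(V)$. Hence the term $j=k$ is $O(V)$. ∎

**Lemma 4 (Gradient inequalities).** *Consider a bounded set of pairs $(b,W)$ with $N(b)\preceq WW^\top$. Let $w_1\ge\dots\ge w_d$ be the singular values of $W$, and let $\gamma=|\nabla\Psi|$.*

*(i) There are a finite set $\mathcal C$ and $\theta\in(0,1)$ with $\operatorname{dist}(\Psi,\mathcal C)\lesssim\gamma^{1+\theta}$.*

*Under $(A_k)$ there is also $w_*>0$ such that:*

*(ii) If $w_1<w_*$, then $|\Psi-\Psi(0,0)|\lesssim\gamma^{1+1/k}$.*

*(iii) If $w_1\ge w_*$, then $\gamma\gtrsim w_d\sqrt\Psi$.*

*(iv) If $k=1$, then (i) holds with $\theta=1$.*

*Proof.* Part (i) follows from the Łojasiewicz inequality and a finite cover of the closure of the set.

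Give the scalar forms of degree $k$ the inner product $[\phi,\psi]=\langle Q_k\phi,Q_k\psi\rangle$. Let $h$ be the degree-$k$ part of $\Pi_kF$, and let $\psi=b\circ W$. Then $\Psi=\frac12|h-\psi|^2$ in the associated norm. For a scalar form $q$, the vector $[h,q]$ equals $\operatorname{Cov}(y,Q_kq)$. So $(A_k)$ gives $\mu>0$ with $|[h,q]|\ge\mu$ for all unit $q$.

Use singular coordinates for $W$. The argument for (5) and the derivative of $\Psi$ in $b$ give

$$|\psi_\alpha|\le w^\alpha\min_{i:\alpha_i>0}w_i,\qquad w^\alpha\,|[h-\psi,x^\alpha]|\lesssim\gamma. \tag{8}$$

Let $n$ be the number of $w_i\ge w_*$. If $n=d$, then (8) gives $\sqrt\Psi\lesssim\gamma$. This proves (iii) and (iv) in that case.

Suppose $n<d$ and put $w=w_{n+1}$. Let $\mathcal V$ be the space of degree-$k$ forms in $x_1,\dots,x_n$, with $\mathcal V=\{0\}$ if $n=0$. By (8), $\psi=\psi^\circ+O(w^2)$ with $\psi^\circ\in\mathcal V^p$. The constant here does not depend on $w_*$.

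Take a unit form $q\in\mathcal V+\mathbb R\,x_1^{k-1}x_{n+1}$ orthogonal to $\mathcal V$. Then

$$\mu\le|[h-\psi,q]|+Cw^2 .$$

Choose $w_*$ with $Cw_*^2\le\mu/2$, and apply (8) to the monomials of $q$.

- If $n=0$, we get $w^k\lesssim\gamma$. Since $|\psi|\lesssim w^{k+1}$, this proves (ii). It also proves (iv) in this case.
- If $n\ge1$, every monomial of $q$ has $w^\alpha\ge w_*^{k-1}w$. So $w\lesssim\gamma$, which proves (iii) because $\Psi$ is bounded.

It remains to prove (iv) when $1\le n<d$. Let $P$ be the orthogonal projection onto $\mathcal V$. Let $A=\sum_lh_l\otimes h_l$, where $h_l$ are the coordinates of $h$. We have $\psi=\psi^\circ+O(\gamma^2)$, and (8) gives $\psi^\circ=Ph+O(\gamma)$. By Pythagoras,

$$\Psi=\tfrac12\operatorname{Tr}A(I-P)+O(\gamma^2).$$

The variations $\Delta=W\Omega$, for $\Omega\in\mathbb R^{d\times d}$, apply an arbitrary linear operator to the linear forms $\psi_l$. Hence $\sum_l(h_l-\psi_l)\otimes\psi_l=O(\gamma)$. This says that $(I-P)AP=O(\gamma)$, so $AP-PA=O(\gamma)$.

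Write $P$ in blocks $P_{ij}$ along the distinct eigenspaces of the fixed operator $A$. The off-diagonal blocks are $O(\gamma)$, so

$$P_{ii}-P_{ii}^2=\sum_{j\ne i}P_{ij}P_{ji}=O(\gamma^2).$$

Each $\operatorname{Tr}P_{ii}$ is therefore within $O(\gamma^2)$ of an integer in $[0,d]$. So $\operatorname{Tr}AP$ is within $O(\gamma^2)$ of a fixed finite set. ∎

### D. Proof for the Stages: Proof of Theorem 2

Lemma 1 gives (b.1) and the case $k=0$ of (b.2). It also gives a time $t_0=O(1)$ with $\|\Pi_0e\|\le\varepsilon$. Constants in the time bounds below may depend on $\varepsilon$.

Suppose $t_{k-1}\lesssim T_{k-1}$ has been constructed. Let $t_k$ be the first time $t\ge t_{k-1}$ with $\Lambda\le\varepsilon^2/4$, or $\bar t$ if that comes first.

*A bound on elapsed time.* Let $I\subset[t_{k-1},t_k]$ be a set of times on which $\delta\gtrsim\nu$ and $\operatorname{dist}(\Psi,\mathcal C)\lesssim\delta^{1+\theta}$. Here $\mathcal C$ is finite, $\nu\le\frac12$ and $0<\theta\le1$. By Lemma 3, the same distance bound holds for $\Lambda$. Also $\Lambda$ is bounded and strictly decreasing, with $dt\le2R_k^2|d\Lambda|/\delta^2$. Changing variables gives

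$$|I|\lesssim R_k^2\int_0^1\frac{ds}{\max(\nu^2,s^{2/(1+\theta)})}\lesssim\begin{cases}R_k^2\,\nu^{\theta-1},&\theta<1,\\ R_k^2\log(1/\nu),&\theta=1.\end{cases} \tag{9}$$

Take $\nu=rR_k$ and use Lemma 4(i). Under $(A_k^-)$ alone, this gives

$$t_k-t_{k-1}\lesssim T_{k+1}(rR_k)^\theta. \tag{10}$$

Hence $t_k<\bar t$ for small $r$, and $\|\Pi_ke\|\le\varepsilon$ at time $t_k$.

*The sharp time.* Now use $(A_k)$. For $k=1$, Lemma 4(iv) and (9) give $t_1\lesssim R_1^2\log(1/r)=T_1$. For $k\ge2$, split the interval into two sets.

On the set where $w_1<w_*$, use Lemma 4(ii), so $\theta=1/k$, with $\nu=rR_k$. Its length is at most a constant times

$$T_{k+1}(rR_k)^{1/k}=T_k .$$

On the set where $w_1\ge w_*$, Lemma 3 shows that either $\delta\gtrsim1$ or $\Psi\ge\varepsilon^2/8$. In both cases, Lemma 4(iii) and Lemma 2 give $\delta\gtrsim R_{k-1}/R_k$. By Lemma 4(i) and (9), the length of this set is at most a constant times

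$$\frac{R_k^3}{R_{k-1}}\Big(\frac{R_{k-1}}{R_k}\Big)^\theta=o(T_k). \tag{11}$$

Here we used $R_k^3/R_{k-1}\le T_k$. This is equivalent to $3k^2\le(3k-2)(k+1)$, which holds for $k\ge2$. Thus $t_k\lesssim T_k$, and the induction continues.

*The plateaus.* For $t\le cT_{k+1}$, Lemma 1 gives

$$\|e\|^2=\|\Pi_ke\|^2+\|F-\Pi_kF\|^2+o(1).$$

Since $\|e\|$ is nonincreasing, $\|f-\Pi_kF\|\le2\varepsilon$ on $[t_k,cT_{k+1}]$. Renaming $\varepsilon$ gives (b.2).

On this interval $f^{[k]}=h+O(\varepsilon)$. By $(A_k)$, the coordinates of $h$ span all forms of degree $k$, so $h$ has no zero on the unit sphere. For small $\varepsilon$, (5) then gives $r^k\sigma_d^{k+1}\gtrsim1$. With (b.1), this proves (b.3).

Statement (b.4) follows from Lemma 2 at the stages $k+1,\dots,K$, whose intervals overlap, together with (b.2).

*The transitions.* By Lemma 1 and the definition of $t_k$, the times in (b.5) lie in $[t_{k-1},t_k]$. There $\mathcal L_t-\mathcal L(\Pi_kF)=\Lambda+o(1)$, while $\mathcal L(\Pi_{k-1}F)-\mathcal L(\Pi_kF)=\Psi(0,0)$. So $\Psi\le\Lambda\le\Psi(0,0)-\varepsilon/2$ at those times.

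The times with $w_1\ge w_*$ have total length $o(T_k)$ by (11). At the others, Lemma 4(ii) forces $\delta\gtrsim1$, so their total length is $O(R_k^2)=o(T_k)$. ∎

### E. Proof for Spectral Characteristics: Proof of Theorem 4

Since $(A_k^-)$ implies $(A_{k-1})$, the previous proof provides $t_{k-1}\lesssim T_{k-1}$ and the bound (10). The exponent $\theta$ does not depend on $\varepsilon$. So for a small fixed $\vartheta$ and every $\varepsilon$, we have $t_k\le r^\vartheta T_{k+1}$ once $r$ is small.

The plateau argument then gives $f_t\to\Pi_kF$ in $L^2$. By regularity and $\|f^{>k}\|_\infty=o(1)$, the convergence is uniform. This proves (c.1).

Take any subsequence along which $(b,W)$ converges, and keep the same names for the limit. Then $b\circ W=h$. Since $t=o(T_{k+1})$, we have $H=o(R_k)$. Dividing (a.1) by $R_k^2$ and using Lemma 1 gives

$$WW^\top=N(b).$$

We claim that $\ker W=S^\perp$. If $W\xi=0$, then clearly $\partial_\xi h=0$.

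For the converse, note that $\|\partial_ab\|_{\mathcal F}=|W^\top a|$ for every $a\in\mathbb R^d$. So $b(u)$ depends only on the projection of $u$ onto the range of $W$. If $\partial_\xi h=0$, then $\partial_{W\xi}b$ vanishes on that range, and hence everywhere. Thus $W^\top W\xi=0$, so $W\xi=0$.

Every subsequential limit therefore has rank $\dim S$ and row space $S$. This proves (c.2). The edited model is $f_t$ composed with the projection onto the remaining right singular vectors. That projection tends to $P_{S^\perp}$, so (c.3) follows from (c.1). ∎

### F. Proof for Disentangled Features: Proof of Theorem 5

*Step 1: structure.* Say that $\alpha$ has *class $j$* if $\alpha=\mathbf 1_{A_j}+2\beta$ for a multi-index $\beta$. Suppose $U$ is diagonal and $g$ is supported on these classes. On the cube we then have $f=\sum_jc_j\chi_j$ and $e=\sum_je_j\chi_j$, where $e_j=a_j-c_j$. By (2),

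$$\alpha!\,\dot g_\alpha=e_j\prod_i(rU_{ii})^{\alpha_i}$$

on class $j$, and $\dot g_\alpha=0$ outside the classes.

For $i\ne i'$, the function $x_{i'}\,\partial_ig(rUx)$ is a combination of parities of the sets $A_j\triangle\{i,i'\}$. None of these sets is an $A_l$, since $|A_j\triangle A_l|$ is zero or at least three. So $\dot U$ is diagonal, and the structure is preserved.

By permutation symmetry, $U_{ii}$ has a common value $s_j$ on $A_j$. By (a.1) and continuity, $s_j\ge1$.

*Step 2: expansions.* Let $b_j$ be the coefficient of $\prod_{i\in A_j}u_i$ in $g$, and let $\lambda_j=(rs_j)^{k_j}$. Then $\dot b_j=\lambda_je_j$. Put

$$D_j=1+\int_0^t|\dot b_j|,\qquad M=2\max(1,a_1,\dots,a_m),\qquad \rho=2MrR_{k_m}=o(1).$$

Run the flow while, for all $j$,

$$s_j/2\le D_j\le2s_j,\qquad D_j\le MR_{k_j}. \tag{12}$$

Then $2rD_j\le\rho$ and $\lambda_jD_j\lesssim1$. Let $j(i)$ be the block containing $i$. Since each $D_j$ is nondecreasing, the coefficients of class $l$ satisfy

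$$|g_\alpha|\le\frac{D_l}{\alpha!}\prod_i(2rD_{j(i)})^{2\beta_i}. \tag{13}$$

Insert (13) into the diagonal entry of (a.1) at some $i\in A_j$. A class $l\ne j$ contributes only when $\beta_i\ge1$, and $D_l(2rD_j)^2\le\rho^2D_j$. This gives the first expansion below. The second follows directly from (13).

$$s_j^2=1+b_j^2+O(\rho^4D_j^2),\qquad c_j=\lambda_j\big(b_j+O(\rho^4D_j)\big). \tag{14}$$

*Step 3: interactions.* We have $\dot e_j=-\sum_lG_{jl}e_l$, where $G$ is the Gram matrix of the gradients of the $c_j$ in $(g,U)$. The derivative in $b_j$ shows that $G_{jj}\ge\lambda_j^2$. For $l\ne j$, only derivatives in $U$ contribute to $G_{jl}$. By (12) and (13),

$$\Big|\frac{\partial c_l}{\partial U_{ii}}\Big|\lesssim\begin{cases}\lambda_l,&i\in A_l,\\ \lambda_l\,\rho^2(rD_l)(rD_{j(i)}),&i\notin A_l.\end{cases}$$

Considering $i\in A_j$ and $i\notin A_j$ separately gives, for $l\ne j$,

$$|G_{jl}|\lesssim\rho^3rD_j\lambda_j\lambda_l\lesssim\rho^3r\lambda_l .$$

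Since $\lambda_l|e_l|=|\dot b_l|$, it follows that

$$\dot e_j=-G_{jj}e_j+\omega_j,\qquad \int|\omega_j|\,dt\lesssim\rho^3r\sum_lD_l\lesssim\rho^4. \tag{15}$$

*Step 4: condition (12) holds forever.* Let $e_j^-$ be the negative part of $e_j$. It vanishes at time zero, so (15) gives

$$e_j^-+\int\lambda_j^2e_j^-\,dt\lesssim\rho^4 .$$

When $e_j<0$ we have $c_j>a_j$, so $\lambda_j\gtrsim1/D_j$ by (14). Hence $\int\lambda_je_j^-\lesssim\rho^4D_j$, and

$$D_j=1+b_j+2\int\lambda_je_j^-\,dt=1+b_j+o(D_j).$$

With (14), this yields

$$s_j=(1+o(1))\sqrt{1+b_j^2},\qquad 1-o(1)\le\frac{D_j}{s_j}\le\sqrt2+o(1),\qquad c_j=\Big(\frac{s_j}{R_{k_j}}\Big)^{k_j+1}+o(1). \tag{16}$$

Since $c_j\le a_j+o(1)$, all inequalities in (12) are strict for small $r$. So (12)–(16) hold for all time.

*Step 5: the learning times.* Write $k=k_j$. Fix $\theta\in(0,1)$, and let $t^\theta$ be the first time with $c_j=\theta a_j$. Before this time, $e_j\ge(1-\theta)a_j$, so $b_j$ increases at rate at least $(1-\theta)a_jr^k$. Since $b_j$ is bounded, $t^\theta$ is finite. By (16), $b_j(t^\theta)\asymp R_k$ and

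$$t^\theta=(1+o(1))\,r^{-k}\int_0^{b_j(t^\theta)}\frac{db}{e_j\,(1+b^2)^{k/2}} .$$

For $b\le R_k/\log(1/r)$, (16) gives $e_j=a_j+o(1)$. The rest of the integral is $o(1)$ if $k\ge2$, and $O(\log\log(1/r))$ if $k=1$. Hence $t^\theta=(1+o(1))\tau_j$ for every fixed $\theta$.

By (15), $-o(1)\le e_j\le(1-\theta)a_j+o(1)$ at all later times. Since $\theta$ is arbitrary, $c_j\to a_j$ uniformly for $t\ge(1+\eta)\tau_j$. If $k\ge2$, the same integral shows that $b_j=O(1)$ for $t\le(1-\eta)\tau_j$. With (16), these facts prove (d.1) and (d.2).

*Step 6: editing.* For $t\ge(1+\eta)\tau_m$ and small $r$, we have $s_1<\dots<s_m$. The edit in (d.3) therefore sets $s_l=0$ for $l>j$. This removes every class $l>j$. In the other classes it removes only terms with $\beta\ne0$, which belong to the $o(1)$ error in (14). This proves (d.3). ∎
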